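\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\|#2)}
\newcommand{\Kt}{K^{\mathrm{tar}}}
\newcommand{\Kb}{K^{\mathrm{blind}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Lin}{Lin}

\title{What Does a PAC-Bayes Prior Need to Know?}
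\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prior in a PAC-Bayes bound may depend on the data distribution. A realizable distribution consists of a target concept and a marginal over unlabeled points, and we ask which of the two the prior needs to know. Knowing the marginal is essentially as good as knowing both. Knowing the target, even exactly, is often worth very little.

For linear classifiers on $[n]^d$ with $d\ge2$, the best KL term attainable with a prior that knows the target is $\Theta(d^2\log n)$, the same order as with the uniform prior. For thresholds on $[n]$ it is $\Theta(\log\log n)$. Both statements follow from theorems about arbitrary classes, which also place such priors strictly between pure and approximate differential privacy. The limitation persists for Gaussian marginals with standard deviations in $[1/\kappa,1]$. There the optimal KL term at error $\epsilon$ has leading term $(1-2\epsilon)(d-1)\ln\kappa$ if the prior knows nothing and $(1-2\epsilon)(d-2)\ln\kappa$ if it knows the target, and it is bounded if the prior knows the marginal.
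\end{abstract}

\section{Introduction}

A PAC-Bayes bound \cite{McA} controls the generalization error of a randomized classifier by its KL divergence from a prior. The prior must be fixed before the sample is drawn, but it may depend on the distribution that generates the sample, and this freedom can tighten the bound considerably \cite{Cat,LLS}. Livni and Moran \cite{LM} proved that it has limits. Even with a prior that knows the whole distribution, a non-vacuous bound for thresholds on $n$ points requires $\Omega(\log^*n)$ examples.

Later work identified the reach of the two extreme kinds of prior. Priors that know nothing handle exactly the classes that are learnable with pure differential privacy \cite{MSS}. Priors that know the whole distribution handle exactly the classes of finite Littlestone dimension \cite{LM,PNG,MSS}, which are those learnable with approximate differential privacy \cite{ALMM,BLM}. Another line of work reaches all VC classes by conditioning on a supersample that contains the training data \cite{GSZ,HW}. Here we keep the prior independent of the sample.

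We ask which part of the distribution accounts for the gap between the two extremes. A realizable distribution is a marginal together with a target concept. The target looks like the useful part: the learner is trying to find it, so it seems the right place to center a prior. The analysis of thresholds by Bassily et al.\ \cite{BMNSY}, for example, uses a prior that depends on the target alone.

We show that it is the marginal that matters. Any analysis with a distribution-dependent prior can be carried out, at a small cost, with a prior that knows only the marginal. In contrast, for linear classifiers on a grid of dimension at least two, a prior that is told the exact target improves on the uniform prior by at most a constant factor. This holds for all learners, including improper and randomized ones, and for all sample sizes. To our knowledge, the best dependence on $n$ previously known in this generality was the $\log^*n$ inherited from \cite{LM}. We replace it by the optimal $\log\log n$ in one dimension and $d^2\log n$ in dimension $d\ge2$. For Gaussian marginals we find the leading constant, and the target turns out to be worth exactly one dimension.

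Our proofs use no Ramsey theory. They exploit the fact that one sample can be consistent with several targets, so that one posterior has to be close to several priors.

\section{Preliminaries}

\subsection{Problem Setup}

Let $\X$ be a domain and $\cH\subseteq\{\pm1\}^\X$ a class. A \emph{task} is a pair $(\mu,c)$ of a marginal distribution $\mu$ on $\X$ and a target $c\in\cH$. It defines the realizable distribution $D$ of $(x,c(x))$, where $x\sim\mu$. A \emph{learner} with sample size $m$ maps $S\sim D^m$ to a \emph{posterior} $Q_S$. This is a distribution over hypotheses $h:\X\to\{\pm1\}$, which need not belong to $\cH$. We write $\Loss_D$ and $\Loss_S$ for the population and empirical $0/1$-loss, and extend both to posteriors by averaging. On $\R^d$ we assume, as usual, that $(h,x)\mapsto h(x)$ is measurable and that posteriors and priors are Markov kernels.

For $g:\X\to[-1,1]$ let $\cor_D(g)=\E_{(x,y)\sim D}[yg(x)]$. Every hypothesis has $\cor_D(h)=1-2\Loss_D(h)\le1$. Hence, for $\theta\ge0$,
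\begin{equation}\label{eq:edge}
\Loss_D(Q)\le\epsilon\quad\Longrightarrow\quad Q\{h:\cor_D(h)\ge\theta\}\ge1-2\epsilon-\theta .
\end{equation}

\paragraph{Linear Classifiers.} A linear classifier is a function $\sign(\ip wx+b)$ with $w\ne0$. We denote by $\Lin_{d,n}$ the class of their restrictions to $[n]^d$, and by $\cH_n$ the class of increasing thresholds on $[n]$.

\paragraph{Littlestone Dimension.} A \emph{tree} of depth $L$ assigns to every branch $b\in\{\pm1\}^L$ points $x_1(b),\dots,x_L(b)$, where $x_i(b)$ depends only on $b_1,\dots,b_{i-1}$. It is \emph{shattered} if for every $b$ some $c_b\in\cH$ satisfies $c_b(x_i(b))=b_i$ for all $i$. The largest depth of a shattered tree is $\Ldim(\cH)$. It equals the optimal mistake bound in online learning \cite{Lit}, and $\Ldim(\cH_n)=\Theta(\log n)$.

\subsection{PAC-Bayes Bounds}

\begin{theorem}[PAC-Bayes Bound \cite{McA,Mau}]\label{thm:pb}
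Fix a distribution $D$, a prior $P$ over hypotheses, $m\ge8$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim D^m$, all posteriors $Q$ satisfy
\[
\Loss_D(Q)\le\Loss_S(Q)+\sqrt{\frac{\kl QP+\ln(2\sqrt m/\delta)}{2m}} .
\]
\end{theorem}

\begin{definition}[Prior Rules]
A \emph{prior rule} assigns a prior $P_{\mu,c}$ to every task. It is a \emph{target rule} if the prior depends only on $c$, a \emph{marginal rule} if it depends only on $\mu$, and a \emph{blind rule} if it is constant. A learner and a rule \emph{achieve} $(\epsilon,K)$ with confidence $1-\delta$ if, for every task, with probability at least $1-\delta$ over $S$,
\[
\Loss_D(Q_S)\le\epsilon\qquad\text{and}\qquad\kl{Q_S}{P_{\mu,c}}\le K .
\]
Let $\Kt(\cH)$ be the infimum of all $K$ such that some learner, of any sample size, and some target rule achieve $(1/4,K)$ with confidence $3/4$. Define $\Kb(\cH)$ likewise for blind rules.
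\end{definition}

The uniform prior gives $\Kt(\cH)\le\Kb(\cH)\le\ln|\cH|$. Neither quantity increases when we pass to a subclass or restrict the domain, since restricting hypotheses cannot increase a KL divergence. Theorem~\ref{thm:pb} is vacuous when the KL term exceeds $2m$, so lower bounds on these quantities also bound from below the sample size that a PAC-Bayes analysis requires.

\section{Main Results}

All proofs appear in Section~\ref{sec:proofs}. We start with the observation that a prior which knows the marginal can afford to guess the target.

\begin{proposition}[The Marginal Suffices]\label{prop:marg}
Suppose that a learner with sample size $m$ and an arbitrary prior rule achieve $(\epsilon,K)$ with confidence $1-\delta$, where $\delta\le1/2$ and $1\le\VC(\cH)<\infty$. Then the same learner and some marginal rule achieve
\[
\bigl(\epsilon+\delta/m,\;K+O(\VC(\cH)\log(m/\delta))\bigr)
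\]
with confidence $1-2\delta$.
\end{proposition}

Our main result shows that the target cannot play this role.

\begin{theorem}[Linear Classifiers]\label{thm:lin}
For $n\ge4$,
\[
1+\Kt(\cH_n)=\Theta(\log\log n).
\]
For $d\ge2$ and $n\ge2$,
\[
1+\Kt(\Lin_{d,n})=\Theta(d^2\log n)=\Theta(\log|\Lin_{d,n}|).
\]
\end{theorem}

For example, linear classifiers on the Boolean cube are learnable from $O(d)$ examples, while any PAC-Bayes analysis with a target rule needs $\Omega(d^2)$.

The phenomenon does not depend on unusual distributions. Call a task \emph{$\kappa$-Gaussian} if $c$ is a linear classifier on $\R^d$ and $\mu$ is a Gaussian, of any mean, whose covariance has all eigenvalues in $[\kappa^{-2},1]$. For each type of rule, let $K_\epsilon(d,\kappa,m)$ be the infimum of all $K$ such that some learner with sample size $m$ and some rule of that type achieve $(\epsilon,K)$ with confidence $3/4$ on the $\kappa$-Gaussian tasks.

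\begin{theorem}[Gaussian Marginals]\label{thm:gauss}
For $d\ge2$ and $\epsilon\in(0,1/2)$,
\[
\lim_{m\to\infty}\ \lim_{\kappa\to\infty}\frac{K_\epsilon(d,\kappa,m)}{\ln\kappa}=
\begin{cases}
(1-2\epsilon)(d-1)&\text{for blind rules,}\\
(1-2\epsilon)(d-2)&\text{for target rules,}\\
0&\text{for marginal rules,}
\end{cases}
\]
where the inner limit may be read as either $\liminf$ or $\limsup$. The lower bounds hold for every $m$. For marginal rules and large $m$, $K_\epsilon(d,\kappa,m)$ is bounded in $\kappa$.
\end{theorem}

Theorem~\ref{thm:lin} follows from two results on arbitrary classes. Let $\pi_1,\pi_2:\X\times\X\to\X$ be the projections, and let
\[
\cH\vee\cH=\{c\circ\pi_1:c\in\cH\}\cup\{c\circ\pi_2:c\in\cH\}.
\]
An example now has two views, and the target reads one of them.

\begin{theorem}[Two Views]\label{thm:views}
For every class $\cH$ over a finite domain, the quantities
\[
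1+\Kt(\cH\vee\cH),\qquad1+\Kb(\cH\vee\cH),\qquad1+\Kb(\cH)
\]
agree up to universal constant factors.
\end{theorem}

\begin{theorem}[Littlestone Dimension]\label{thm:ldim}
Every class satisfies $1+\Kt(\cH)=\Omega(\log(2+\Ldim(\cH)))$. For every class of VC dimension one over a finite domain, this is tight up to a universal constant factor.
\end{theorem}

The corresponding bound for blind rules is $\Omega(\Ldim(\cH))$; see Lemma~\ref{lem:blind}. So at VC dimension one the target always gives an exponential saving. At VC dimension two it may save only a constant factor, as $\cH_n\vee\cH_n$ shows.

Finally, target rules define a notion of learnability that differs from both notions in \cite{MSS}.

\begin{corollary}[An Intermediate Notion]\label{cor:sep}
There is a class $\cH$ over a countable domain such that $\Kt(\cH)<\infty$ and $\Kb(\cH)=\infty$, whereas $\Kt(\cH\vee\cH)=\infty$ and $\Ldim(\cH\vee\cH)\le5$. In particular, finiteness of $\Kt$ is not preserved under unions.
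\end{corollary}

\section{Technical Overview}

All our lower bounds exhibit a set of hypotheses that is heavy under the posterior and light under the prior. For a blind prior, the set of accurate hypotheses for a random task will do. This fails for a target rule, whose prior can put all its mass on a hypothesis with zero error. We have to use the fact that the learner knows less about the target than the prior does.

\paragraph{Technical Comparison with Earlier Work.}
Livni and Moran \cite{LM} extract a hard distribution from the learner by a Ramsey argument. Their bound covers all prior rules, but loses one logarithm per example. Ours cover target rules and, on finite domains, do not degrade with $m$. Lower bounds of order $\log\log n$ for thresholds were known for proper consistent learners, in the stronger form of bounds on mutual information \cite{BMNSY,NSY}. The upper bound for thresholds is due to \cite[Theorem~22]{BMNSY}, whose prior we extend to all classes of VC dimension one.

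Several other ideas are borrowed. Passing from a tree to a threshold problem on its depths comes from lower bounds for private learning \cite{BNSV,FHMST}. The minimax step in Theorem~\ref{thm:views} is a form of Ko's tournament argument for P-selective sets \cite{Ko}. Lemma~\ref{lem:radon} is a version of the classical $L^2$ smoothing of the Radon transform \cite{Nat}.

\subsection{Proof Sketch and Key Definitions}

We use three known tools, with proofs included for completeness. The first is a standard change of measure.

\begin{lemma}[Rare Events]\label{lem:rare}
If $Q(E)\ge q>0$ and $\kl QP\le K$, then $P(E)\ge e^{-(K+1)/q}$. Hence, if $Q$, $P$ and $E$ are random,
\[
\Pr\bigl[Q(E)\ge q\text{ and }\kl QP\le K\bigr]\le e^{(K+1)/q}\,\E[P(E)].
\]
\end{lemma}

\begin{lemma}[Boosting, after \cite{FS,BNS,MSS}]\label{lem:boost}
Let $\X$ be finite and let $R$ be a distribution over functions $\X\to[-1,1]$. If $R\{g:\cor_D(g)\ge1/32\}\ge\beta$ for every realizable $D$, then $\Kb(\cH)=O(1+\ln(1/\beta))$.
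\end{lemma}

\begin{lemma}[Blind Priors, after \cite{FX}]\label{lem:blind}
Every class satisfies $1+\Kb(\cH)=\Omega(\Ldim(\cH))$.
\end{lemma}

\paragraph{Two Explanations of One Sample.}
Consider $\cH_n\vee\cH_n$, and data whose labels are predicted perfectly both by a threshold $t_1$ on the first coordinate and by a threshold $t_2$ on the second. An accurate hypothesis has to rely on at least one coordinate, say the first. The target may nevertheless be the second threshold. The prior has then been told $t_2$, which says nothing about $t_1$. Theorem~\ref{thm:views} turns this into a construction of a blind prior.

\paragraph{Where the Learner's Knowledge Ends.}
Let the target be a random branch of a shattered tree, and let the data reveal the branch only down to depth $t$. An accurate hypothesis is correlated with the branch above $t$ and uncorrelated with it below $t$. To someone who knows the target, it therefore acts as a noisy threshold on the $L$ depths. The prior is blind to this new threshold, and so it pays $\Omega(\log L)$.

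\paragraph{Sensitive Directions.}
For Theorem~\ref{thm:gauss} we take a Gaussian that is thin in a random two-dimensional subspace, so that many targets with normals in that subspace label the sample identically. An accurate hypothesis varies across this subspace at scale $1/\kappa$, and it can be constant along at most one direction in it. For almost every candidate target, the hypothesis is thus sensitive to a direction that lies \emph{inside} the target's own hyperplane. Given the target, that direction is uniformly random. The next lemma says that a fixed function is rarely sensitive to a random direction.

For a measurable $f:\R^k\to\R$ and a unit vector $v$, let $f_v(x)=\E f(x+G)$, where $G$ is a standard Gaussian vector in $v^\perp$.

\begin{lemma}[Sensitive Directions Are Rare]\label{lem:radon}
Let $k\ge2$, $\lambda>0$ and $a,b\in\R$. Let $v$ be uniform on the unit sphere of $\R^k$, and let $z$ be independent and uniform in a ball of radius $R$. Then every measurable $f:\R^k\to[-1,1]$ satisfies
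\[
\E\Bigl[\bigl(|f_v(z+av)-f_v(z+bv)|-\lambda|a-b|\bigr)_+^2\Bigr]\le C_k\lambda^{-(k-1)}+o(1),
\]
where $C_k$ depends only on $k$, and the last term tends to zero as $R\to\infty$, uniformly in $f$.
\end{lemma}

We apply the lemma with $k=d$ to blind rules and with $k=d-1$ to target rules. This is the source of the two constants in Theorem~\ref{thm:gauss}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lin}}

The statement on thresholds is a special case of Theorem~\ref{thm:ldim}. For $d\ge2$, Sauer's lemma gives $\ln|\Lin_{d,n}|\le(d+1)\ln(n^d+1)$, which proves the upper bounds.

Let $k=\lfloor d/2\rfloor$. After fixing the last coordinate if $d$ is odd, $\Lin_{d,n}$ contains $\Lin_{k,n}\vee\Lin_{k,n}$. By Theorem~\ref{thm:views} and Lemma~\ref{lem:blind}, it suffices to know that
\[
\Ldim(\Lin_{k,n})\ge\Bigl(1+\binom k2\Bigr)\lfloor\log_2n\rfloor .
\]
This bound is known \cite{MT,FX}, and we recall the construction. Consider the functions $x_1+b+\sum_{i\ge2}w_i(x_i-1)$. A binary search for $b$ on the line $x_2=\dots=x_k=1$ gives $\lfloor\log_2n\rfloor$ levels. Suppose that $b,w_2,\dots,w_j$ have been fixed so that the function is injective in $(x_1,\dots,x_j)\in[n]^j$. Consider the $n^j$ points with $x_{j+1}=2$ and all later coordinates equal to $1$. Varying $w_{j+1}$ realizes all thresholds on these points and changes no earlier label, which gives $j\lfloor\log_2n\rfloor$ more levels. Each search leaves an open interval of values for its parameter, so injectivity can be maintained. \qed

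\subsection{Proof of Theorem~\ref{thm:gauss}}

\subsubsection{Lower Bounds}

Fix $m$ and $\theta\in(0,(1-2\epsilon)/3)$, and put $s=1/\kappa$. In this part, constants may depend on $d$, $m$ and $\theta$, but not on $\kappa$. The mean $z$ of the Gaussian is uniform in the ball of radius $R$ about the origin, where $R$ is taken sufficiently large given $\kappa$. Suppose that a learner and a rule achieve $(\epsilon,K)$ with confidence $3/4$.

\paragraph{Blind Rules.}
Draw a uniform unit vector $v$. Let $\mu$ be the law of $z+s\xi v+G$, where $\xi\sim N(0,1)$ and $G$ is standard Gaussian in $v^\perp$, and let $c(x)=\sign\ip v{x-z}$. The label $\sign\xi$ has mean zero. So, with $\xi'$ an independent copy of $\xi$,
\[
\cor_D(h)\le\E_{\xi,\xi'}|h_v(z+s\xi v)-h_v(z+s\xi'v)| .
\]
Take $\lambda=\theta/(2s\E|\xi-\xi'|)$. If $\cor_D(h)\ge\theta$, then by Jensen's inequality
\[
\E_{\xi,\xi'}\bigl(|h_v(z+s\xi v)-h_v(z+s\xi'v)|-\lambda s|\xi-\xi'|\bigr)_+^2\ge\theta^2/4 .
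\]
By Lemma~\ref{lem:radon} and Markov's inequality, this has probability $O(s^{d-1})$ over $(z,v)$, uniformly in $h$. Here the $o(1)$ term is integrated over $\xi,\xi'$ by bounded convergence, and is then made smaller than $s^{d-1}$ by the choice of $R$. Apply \eqref{eq:edge} and Lemma~\ref{lem:rare} to $E=\{h:\cor_D(h)\ge\theta\}$. This gives $3/4\le O(s^{d-1})\,e^{(K+1)/(1-2\epsilon-\theta)}$, that is,
\[
K\ge(1-2\epsilon-\theta)(d-1)\ln\kappa-O(1).
\]

\paragraph{Target Rules.}
There is nothing to prove for $d=2$, so let $d\ge3$. Put $r=\lceil8/\theta\rceil$ and $M=8mr$, and assume $\kappa\ge M$. Draw a uniformly random orthonormal pair of vectors, and use it to identify its span $U$ with $\R^2$. Let $\mu$ be the law of
\[
z+sY+G,\qquad Y=(M\xi_1,\xi_2)\in U,
\]
where $\xi_1,\xi_2$ are standard normal and $G$ is standard Gaussian in $U^\perp$, all independent. For $j\in[r]$, let $w_j,v_j\in U$ be the unit vectors in the directions $(1,j)$ and $(-j,1)$, and let $c_j(x)=\sign\ip{w_j}{x-z}$. Our random task is $(\mu,c_j)$, with $j$ uniform in $[r]$. It is $\kappa$-Gaussian.

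For $y\in U$ let $\phi_h(y)=\E_Gh(z+sy+G)$. Let $Y'$ be an independent copy of $Y$. For $i\ne j$, write $Y'-Y=\alpha_{ji}v_j+\alpha_{ij}v_i$. Define
\[
\osc(h)=\E|\phi_h(Y')-\phi_h(Y)|,\qquad
\Delta_{ji}(h)=\E|\phi_h(Y+\alpha_{ji}v_j)-\phi_h(Y)|,
\]
and let $E_j=\{h:\Delta_{ji}(h)\ge\theta\text{ for some }i\ne j\}$. These are the hypotheses that are sensitive to $v_j$.

\begin{claim}\label{cl:light}
For every $j$, $\E[P_{c_j}(E_j)]=O(s^{d-2})$.
\end{claim}

\begin{claim}\label{cl:heavy}
Outside an event of probability at most $1/4$ over the task and the sample, $\Loss_D(Q_S)\le\epsilon$ implies $Q_S(E_j)\ge1-2\epsilon-3\theta$.
\end{claim}

The two claims and Lemma~\ref{lem:rare} give $1/2\le O(s^{d-2})\,e^{(K+1)/(1-2\epsilon-3\theta)}$. Thus
\[
K\ge(1-2\epsilon-3\theta)(d-2)\ln\kappa-O(1).
\]
Letting $\kappa\to\infty$ and then $\theta\to0$ proves both lower bounds. It remains to prove the claims.

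\begin{proof}[Proof of Claim~\ref{cl:light}]
Condition on $w_j$ and $\ip{w_j}z$, which determine $c_j$, and on $h\sim P_{c_j}$. Then $v_j$ is uniform on the unit sphere of $V=w_j^\perp$. The projection $z_V$ of $z$ to $V$ is independent of $v_j$ and uniform in a ball of $V$. The radius of this ball tends to infinity in probability as $R\to\infty$.

Fix $i\ne j$ and write $Y=y_1w_j+y_2v_j$. The joint law of $(y_1,y_2,\alpha_{ji})$ does not depend on $z$ or on the orthonormal pair. For fixed values of these three variables, define $f:V\to[-1,1]$ by
\[
f(x)=h\bigl(x+(\ip{w_j}z+sy_1)w_j\bigr).
\]
This function depends on neither $v_j$ nor $z_V$. Since $U^\perp=V\cap v_j^\perp$,
\[
\phi_h(Y+\alpha_{ji}v_j)-\phi_h(Y)=f_{v_j}\bigl(z_V+s(y_2+\alpha_{ji})v_j\bigr)-f_{v_j}(z_V+sy_2v_j).
\]
Apply Lemma~\ref{lem:radon} in $V$, with $k=d-1$ and $\lambda=\theta/(2s\E|\alpha_{ji}|)$, and integrate over $(y_1,y_2,\alpha_{ji})$ and over the conditioning. As in the blind case, Jensen's and Markov's inequalities give $\Pr[\Delta_{ji}(h)\ge\theta]=O(s^{d-2})$ for large $R$. A union bound over $i$ completes the proof.
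\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:heavy}]
We have $Y+\alpha_{ji}v_j=Y'-\alpha_{ij}v_i$, and exchanging $Y$ with $Y'$ negates $\alpha_{ij}$. The triangle inequality therefore gives $\osc(h)\le\Delta_{ji}(h)+\Delta_{ij}(h)$. Hence the sets
\[
N_j=\{h:\osc(h)\ge2\theta\}\setminus E_j,\qquad j\in[r],
\]
are pairwise disjoint.

The target $c_j$ labels a point by $\sign(M\xi_1+j\xi_2)$. Let $S^0$ be the sample with the same points and with labels $\sign\xi_1$. Since $\Pr[M|\xi_1|\le r|\xi_2|]\le r/M$, we have $S=S^0$ except with probability $mr/M=1/8$. The index $j$ is independent of $S^0$ and of $(N_1,\dots,N_r)$, and at most $1/\theta$ of these sets have $Q_{S^0}$-mass at least $\theta$. So, outside an event of probability $1/8+1/(\theta r)\le1/4$, we have $Q_S(N_j)<\theta$.

The label is a function of $Y$ with mean zero, so $\cor_D(h)\le\osc(h)$. If $\Loss_D(Q_S)\le\epsilon$, then \eqref{eq:edge} gives $Q_S\{\osc\ge2\theta\}\ge1-2\epsilon-2\theta$. Subtracting $Q_S(N_j)$ proves the claim.
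\end{proof}

\subsubsection{Upper Bounds}

It suffices to achieve, for every $\eta\in(0,\epsilon)$ and all large $m$, error $\eta$ with KL terms
\[
(d-1)\ln\kappa+O(\ln\ln\kappa),\qquad(d-2)\ln\kappa+O(\ln\ln\kappa),\qquad O(1)
\]
for blind, target and marginal rules respectively. Indeed, let $W$ be uniform on the two constant hypotheses and let $t=2(\epsilon-\eta)$. The posterior $(1-t)Q_S+tW$ has error at most $\epsilon$. By convexity, its divergence from $(P+W)/2$ is at most $(1-t)\kl{Q_S}P+\ln2$. We then let $\eta\to0$.

\paragraph{Notation.}
Fix a sufficiently small $\rho=\rho(d,\eta)>0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$ and $\rho$, while $C$ depends only on $d$. Let $\bar x$ be the empirical mean, and let $e_1,\dots,e_d$ be an orthonormal eigenbasis of the empirical covariance, with eigenvalues $\sigma_1^2\le\dots\le\sigma_d^2$. For an affine function $f(x)=\ip a{x-\bar x}+b$, we call $a$ its \emph{slope} and write $a_i=\ip a{e_i}$. Its empirical $L^2$ norm satisfies $\|f\|_S^2=b^2+\sum_i\sigma_i^2a_i^2$.

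For $m\ge m_0(d,\rho)$, with probability at least $3/4$, all affine $f$ satisfy
\[
\tfrac12\|f\|_S\le\|f\|_{L^2(\mu)}\le2\|f\|_S\qquad\text{and}\qquad|\Loss_S(\sign f)-\Loss_D(\sign f)|\le\rho .
\]
The first statement is the law of large numbers, and its probability does not depend on $\mu$, by affine invariance. The second is VC uniform convergence. We assume both from now on. The first gives $1/(2\kappa)\le\sigma_i\le2$.

If $\|f\|_S=1$, then $f(x)$ is a Gaussian variable, possibly constant, with second moment at least $1/4$. Hence $\Pr[|f(x)|\le u]\le Cu$ for all $u>0$. Taking $u=\sqrt\tau$ and applying Chebyshev's inequality to $f'-f$, we get
\begin{equation}\label{eq:perturb}
\|f\|_S=1,\quad\|f'-f\|_S\le\tau\le1\quad\Longrightarrow\quad\Pr_{x\sim\mu}[\sign f'(x)\ne\sign f(x)]\le C\sqrt\tau .
\end{equation}

\paragraph{The Basic Learner.}
Choose an affine $\hat f$ whose sign is consistent with $S$, scaled so that $\|\hat f\|_S=1$. Draw $u$ uniformly from $[-\rho,\rho]^{d+1}$, let
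\begin{equation}\label{eq:learner}
f(x)=\hat f(x)+u_0+\sum_{i=1}^d\frac{u_i}{\sigma_i}\ip{e_i}{x-\bar x},
\end{equation}
and output the striped hypothesis $h_f=\sign\sin(\rho f)$. We have $\|f-\hat f\|_S\le\rho\sqrt{d+1}\le1$, and so $\|f\|_S\le2$. Also $h_f=\sign f$ wherever $|f|<\pi/\rho$, which fails with probability at most $2\rho^2$. By \eqref{eq:perturb},
\begin{equation}\label{eq:err}
\Loss_D(h_f)\le\Loss_S(\sign\hat f)+C\sqrt\rho .
\end{equation}

\paragraph{Marginal Rules.}
Let the prior be the law of $h_f$ for $f$ uniform in $\{\|f\|_{L^2(\mu)}\le4\}$. This set contains the support of \eqref{eq:learner} and is contained in $\{\|f\|_S\le8\}$. In coordinates that are orthonormal for $\|\cdot\|_S$, the function \eqref{eq:learner} is uniform on a cube of side $2\rho$. So the KL term is $O(1)$.

\paragraph{Blind Rules.}
The hypothesis $h_f$ is determined by the slope of $f$ and by the phase $\rho f(0)\bmod2\pi$. Given the slope, the phase is uniform on an arc of length $2\rho^2$. An independent uniform phase in the prior therefore costs $O(1)$, and it remains to choose a prior for the slope.

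Under the posterior, the slope is uniform on a box of volume $\Omega(\sigma_1^{-1}\sigma_2^{-1})$, which lies in the ball of radius $2/\sigma_1$ about the origin. Let the prior choose a radius uniformly among the powers of two in $[1,16\kappa/\rho]$, and then a uniform slope in the ball of that radius. One of these $O(\ln\kappa)$ balls contains the box and has volume $O(\sigma_1^{-d})$. As $\sigma_2\le2$, the ratio of the volumes is $O(\kappa^{d-1})$, as required.

\paragraph{Target Rules.}
Let $w$ be the unit normal of the target. The prior chooses $R_1,R_2$ independently among the same powers of two, and then a uniform slope in the cylinder
\[
\{a:|\ip aw|\le R_1,\ \operatorname{dist}(a,\R w)\le R_2\}.
\]
The learner distinguishes two cases.

\emph{Case 1: some nonzero affine $\hat f$ with slope orthogonal to $e_1$ has $\Loss_S(\sign\hat f)\le\rho^{1/4}$.} The learner normalizes this $\hat f$ and uses \eqref{eq:learner} with $\sigma_2$ in place of $\sigma_1$. The perturbation only shrinks, so \eqref{eq:err} still holds. The slope is uniform on a box of volume $\Omega(\sigma_2^{-2})$ inside the ball of radius $2/\sigma_2$. One of the cylinders contains this ball and has volume $O(\sigma_2^{-d})$.

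\emph{Case 2: there is no such function.} The learner runs the basic learner. Let $f^*$ define the target, with $\|f^*\|_S=1$ and slope $a^*$. Then $\sigma_1|a_1^*|>\rho$. Otherwise, by \eqref{eq:perturb}, the function $f^*-a_1^*\ip{e_1}{x-\bar x}$ would have empirical error at most $C\sqrt\rho+\rho\le\rho^{1/4}$, and we would be in Case~1.

Let $a$ be a slope in the learner's box. Then $|a|\le2/\sigma_1$, so $|a_1/a_1^*|\le2/\rho$. The vector $a'=a-(a_1/a_1^*)a^*$ is orthogonal to $e_1$ and has $(\sum_i\sigma_i^2a_i'^2)^{1/2}\le2+2/\rho$. Hence $|a'|\le4/(\rho\sigma_2)$. So the box, whose volume is $\Omega(\sigma_1^{-1}\sigma_2^{-1})$, lies in one of the cylinders of volume $O(\sigma_1^{-1}\sigma_2^{-(d-1)})$.

In both cases the ratio of the volumes is $O(\sigma_2^{-(d-2)})=O(\kappa^{d-2})$, and the choice of the cylinder costs $O(\ln\ln\kappa)$. The error is at most $\rho^{1/4}+C\sqrt\rho\le\eta$. \qed

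\subsection{Proof of Theorem~\ref{thm:views}}

Suppose that a blind prior $P$ achieves $(1/4,K)$ for $\cH$. By \eqref{eq:edge} and Lemma~\ref{lem:rare}, $P\{\cor_D\ge1/4\}\ge e^{-4(K+1)}$ for every realizable $D$. Compose $h\sim P$ with a random projection and apply Lemma~\ref{lem:boost}. This gives
\[
\Kt(\cH\vee\cH)\le\Kb(\cH\vee\cH)=O(1+\Kb(\cH)).
\]

Conversely, suppose that a learner and a target rule achieve $(1/4,K)$ with confidence $3/4$ for $\cH\vee\cH$. We show that $\Kb(\cH)=O(1+K)$. We may assume that $\cH$ contains a non-constant concept. A \emph{split} is a triple $\tau=(c,\mu^+,\mu^-)$, where $c\in\cH$ and $\mu^\pm$ is a distribution on $c^{-1}(\pm1)$. Let
\[
\adv_\tau(g)=\E_{\mu^+}g-\E_{\mu^-}g .
\]
For $h$ on $\X\times\X$, write $h(\cdot,\nu)$ and $h(\nu,\cdot)$ for the functions on $\X$ obtained by averaging one argument over $\nu$. Let $R_\tau$ be the equal mixture of the law of $h(\cdot,\mu^+)$ for $h\sim P_{c\circ\pi_2}$ and the law of $h(\mu^-,\cdot)$ for $h\sim P_{c\circ\pi_1}$. Put
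\[
A(\tau,\tau')=R_\tau\{g:\adv_{\tau'}(g)\ge1/4\},\qquad\beta=e^{-8(K+1)} .
\]

\begin{claim}\label{cl:tour}
Any two splits, equal or not, satisfy $A(\tau_1,\tau_2)+A(\tau_2,\tau_1)\ge\beta/2$.
\end{claim}

\begin{proof}
Let $D$ draw a uniform label $y$ and then a point from $\mu_1^y\otimes\mu_2^y$. Both $c_1\circ\pi_1$ and $c_2\circ\pi_2$ realize $D$. By a union bound over these two tasks, there is a sample $S$ such that $\Loss_D(Q_S)\le1/4$ and $Q_S$ has divergence at most $K$ from both $P_{c_1\circ\pi_1}$ and $P_{c_2\circ\pi_2}$. Adding and subtracting the mean of $h$ under $\mu_1^-\otimes\mu_2^+$ gives
\[
2\cor_D(h)=\adv_{\tau_1}\bigl(h(\cdot,\mu_2^+)\bigr)+\adv_{\tau_2}\bigl(h(\mu_1^-,\cdot)\bigr).
\]
By \eqref{eq:edge}, the left side is at least $1/2$ with $Q_S$-probability at least $1/4$. So one of the two terms is at least $1/4$ with $Q_S$-probability at least $1/8$. If it is the first, Lemma~\ref{lem:rare} applied to $P_{c_2\circ\pi_2}$ gives $A(\tau_2,\tau_1)\ge\beta/2$. If it is the second, the lemma applied to $P_{c_1\circ\pi_1}$ gives $A(\tau_1,\tau_2)\ge\beta/2$.
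\end{proof}

Since $\X$ is finite, there is a finite set $\mathcal T$ of splits such that every functional $\adv_\tau$ is within $1/8$ of one from $\mathcal T$, uniformly over $g:\X\to[-1,1]$. If $\tau,\tau'$ are drawn independently from any one distribution on $\mathcal T$, then Claim~\ref{cl:tour} gives $\E A(\tau,\tau')\ge\beta/4$. By the minimax theorem, some mixture $R$ of the distributions $R_\tau$ has $R\{\adv_{\tau'}\ge1/4\}\ge\beta/4$ for all $\tau'\in\mathcal T$. Hence $R\{\adv_{\tau'}\ge1/8\}\ge\beta/4$ for all splits $\tau'$.

Now let $D$ be realizable by $\cH$. If $|\E y|\ge1/32$, then a constant function has correlation at least $1/32$. Otherwise the conditional marginals of $D$ form a split $\tau'$, and
\[
\cor_D(g)\ge\tfrac12\adv_{\tau'}(g)-|\E y|\ge\tfrac12\adv_{\tau'}(g)-\tfrac1{32}.
\]
Mix $R$, with weight $1/2$, and the two constant functions, with weight $1/4$ each. The result satisfies the premise of Lemma~\ref{lem:boost} with mass $\beta/8$. Thus $\Kb(\cH)=O(1+K)$. \qed

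\subsection{Proof of Theorem~\ref{thm:ldim}}

\paragraph{Lower Bound.}
Take a shattered tree of depth $L=2^k-1$, and suppose that a learner and a target rule achieve $(1/4,K)$ with confidence $3/4$. We show that $1+K=\Omega(k)$.

Draw independently a uniform branch $b$ and a uniform $t\in\{0,\dots,L\}$. Binary search for $t$ queries distinct depths $i_1,\dots,i_k\in[L]$. Let $\zeta_j=+1$ if $i_j\le t$, and $\zeta_j=-1$ otherwise. The $\zeta_j$ are independent uniform signs, and $i_j$ is a function of $\zeta_1,\dots,\zeta_{j-1}$. Let $J=\{j:\zeta_j=+1\}$. The target is $c_b$, and the marginal is the law of $x_{i_j}(b)$ for $j$ uniform in $J$. If $J$ is empty, use any marginal. Define
\[
Z(h)=\sum_{j=1}^k\zeta_j\,b_{i_j}\,h(x_{i_j}(b)),\qquad E=\{h:Z(h)\ge k/20\}.
\]
For fixed $b$ and $h$, the partial sums of $Z(h)$ form a martingale in the $\zeta_j$ with increments $\pm1$. The prior $P_{c_b}$ does not depend on $t$. So Azuma's inequality gives $\E[P_{c_b}(E)]\le e^{-k/800}$.

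We next show that $E$ is heavy under the posterior. When $J\ne\emptyset$,
\[
Z(h)=|J|\cor_D(h)-Z^-(h),\qquad\text{where}\quad Z^-(h)=\sum_{j\notin J}b_{i_j}h(x_{i_j}(b)).
\]
In this case $D$ depends only on $t$ and $b_1,\dots,b_t$. Given these, the sample and $h\sim Q_S$, the signs $b_{t+1},\dots,b_L$ are still independent and uniform. The terms of $Z^-(h)$ are then orthogonal, so its second moment is at most $k$. By Chebyshev's and Markov's inequalities,
\[
\Pr\bigl[J\ne\emptyset\text{ and }Q_S\{Z^->k/20\}>1/8\bigr]\le3200/k .
\]
Also $\Pr[|J|<2k/5]\le e^{-k/50}$. Suppose that neither event occurs and that $\Loss_D(Q_S)\le1/4$. By \eqref{eq:edge}, $|J|\cor_D(h)\ge k/10$ with $Q_S$-probability at least $1/4$, and so $Q_S(E)\ge1/8$. Lemma~\ref{lem:rare} now yields
\[
\tfrac34\le\tfrac{3200}k+e^{-k/50}+e^{8(K+1)-k/800},
\]
which implies $1+K=\Omega(k)$.

\paragraph{Upper Bound.}
Let $\VC(\cH)=1$ and $L=\Ldim(\cH)$. Flip the labels on a fixed set of points so that the all-negative concept belongs to $\cH$, and identify each concept with its set of positive points. Let $\cH_x=\{c\in\cH:x\in c\}$. Merge points with the same $\cH_x$, and always label a point negative if $\cH_x=\emptyset$. Since no pair is shattered, any two of the remaining sets $\cH_x$ are nested or disjoint. So the points form a forest, with larger sets closer to the roots, and each nonempty concept is a path that starts at a root.

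At most one child $x'$ of $x$ has $\Ldim(\cH_{x'})=\Ldim(\cH_x)$, because two such children would give a deeper tree shattered by $\cH_x$. Join every point to this child, when it exists. This partitions the forest into paths, which we call \emph{segments}. A concept meets at most $L+1$ segments. A segment of $\ell$ points carries $\ell+1$ thresholds, so $\ell<2^{L+1}$.

If $S$ has no positive example, the learner outputs the empty concept. Otherwise, let $\Gamma$ be the segment of the deepest positive example. The learner outputs the path from the root to a point of $\Gamma$, chosen uniformly among the points for which this path is consistent with $S$. These points form an interval $I\subseteq\Gamma$ that contains the last point of the target in $\Gamma$.

The prior gives mass $1/2$ to the empty concept, or mass $1$ if the target is empty. With the remaining mass it picks a uniform segment met by the target. It then picks the endpoint of a path in that segment, with probability proportional to $1/(1+\text{distance to the target's last point in the segment})$. The normalizing sum is $O(L+1)$, so each point of $I$ has prior mass $\Omega(1/((L+1)^2|I|))$. The KL term is therefore $O(\log(2+L))$. The empirical error is zero, and Theorem~\ref{thm:pb} completes the proof. \qed

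\subsection{Proofs of Proposition~\ref{prop:marg} and Corollary~\ref{cor:sep}}

\begin{proof}[Proof of Proposition~\ref{prop:marg}]
By Haussler's packing bound \cite{Hau}, there is $\mathcal C_\mu\subseteq\cH$ with $\ln|\mathcal C_\mu|=O(\VC(\cH)\log(m/\delta))$ such that every $c\in\cH$ has $\mu\{c\ne c'\}\le\delta/m$ for some $c'\in\mathcal C_\mu$. Let $P_\mu$ be the average of $P_{\mu,c'}$ over $c'\in\mathcal C_\mu$. With probability at least $1-2\delta$, the concepts $c$ and $c'$ label the sample identically and the guarantee for $(\mu,c')$ holds. Replacing $c'$ by $c$ adds at most $\delta/m$ to the loss, and replacing $P_{\mu,c'}$ by $P_\mu$ adds at most $\ln|\mathcal C_\mu|$ to the KL term.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
We use the class with which Feldman and Xiao \cite{FX} separated pure from approximate privacy. The domain is the disjoint union of the planes $\mathbb F_p^2$ over all primes $p$. A concept is positive exactly on one non-vertical line in one plane.

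If the sample has two distinct positive points, the learner outputs the line through them. Otherwise it labels each point positive independently with probability $1/8$, conditioned on agreeing with the positive examples. Let $P_c$ be the equal mixture of the point mass at $c$ and the unconditioned random labeling. The KL term is at most $\ln16$ and the empirical error is at most $1/8$. By Theorem~\ref{thm:pb}, $\Kt(\cH)\le\ln16$. The same argument applies to each of the two classes whose union is $\cH\vee\cH$.

Next fix $p$ and draw a uniform non-vertical line $\ell\subseteq\mathbb F_p^2$. Let the marginal put half its mass uniformly on $\ell$ and half uniformly on the rest of the plane. For a fixed $h$, let $a_\ell$ and $a$ be its averages on the line and on the plane. Then
\[
\cor_D(h)=\frac p{2(p-1)}(a_\ell-a)\le|a_\ell-a| .
\]
The points of $\ell$ in the $p$ columns are uniform and pairwise independent, so $\Pr[\cor_D(h)\ge1/4]\le16/p$. By \eqref{eq:edge} and Lemma~\ref{lem:rare}, the lines of this plane have $\Kb\ge\frac14\ln p-O(1)$. Letting $p\to\infty$ gives $\Kb(\cH)=\infty$ and, by Theorem~\ref{thm:views}, $\Kt(\cH\vee\cH)=\infty$.

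Finally, an online learner for $\cH$ can predict negative on new points until it has seen two positive points, and so makes at most two mistakes. Running it on the first view, and restarting it on the second view after a third mistake, shows that $\Ldim(\cH\vee\cH)\le5$.
\end{proof}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
By data processing, $\kl QP\ge Q(E)\ln(1/P(E))-\ln2$. This gives the first statement, and the second follows by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Put $\gamma=1/32$, and let $P$ be the law of $\sign(g_1+\dots+g_T)$ for independent $g_j\sim R$. Fix a realizable sample $S$. Let $D_j$ be its empirical distribution, reweighted in proportion to $\exp(-\gamma y\sum_{i<j}g_i(x))$. Each $D_j$ is realizable. So with probability at least $\beta^T$ we have $\cor_{D_j}(g_j)\ge\gamma$ for all $j$. On this event, since $e^{-\gamma u}\le\cosh\gamma-u\sinh\gamma$ for $|u|\le1$,
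\[
\Loss_S\Bigl(\sign\sum_jg_j\Bigr)\le\prod_{j=1}^T\E_{D_j}e^{-\gamma yg_j(x)}\le(\cosh\gamma-\gamma\sinh\gamma)^T\le(1-\gamma^2/3)^T .
\]
For a universal constant $T$ this is at most $1/8$. Let $Q_S$ be $P$ conditioned on $\Loss_S(h)\le1/8$. Then $\kl{Q_S}P\le T\ln(1/\beta)$, and for large $m$ Theorem~\ref{thm:pb} gives error $1/4$ with confidence $3/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Draw a uniform branch $b$ of a shattered tree of depth $L$, and let $D$ be uniform on its $L$ labeled points. For every fixed $h$, Azuma's inequality gives $\Pr[\cor_D(h)\ge1/4]\le e^{-L/32}$. By \eqref{eq:edge} and Lemma~\ref{lem:rare}, a blind rule that achieves $(1/4,K)$ with confidence $3/4$ satisfies $3/4\le e^{4(K+1)-L/32}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radon}]
Let $B$ be the ball from which $z$ is drawn. Fix a real Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on the unit ball. Let $\omega=\lambda/\|\nabla\psi\|_1$ and $\psi_\omega(x)=\omega^k\psi(\omega x)$. Decompose
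\[
f=f\mathbf 1_{B^c}+(f\mathbf 1_B)*\psi_\omega+g .
\]

The first term contributes at most $\Pr_G[z+av+G\notin B]$ in absolute value to $f_v(z+av)$. This bound does not involve $f$, and it tends to zero in $L^2$ as $R\to\infty$. The same holds at $z+bv$.

The second term is $\lambda$-Lipschitz, and remains so after averaging over $G$. It contributes at most $\lambda|a-b|$ to the difference.

For the third term, $\hat g$ vanishes on $\{|\xi|\le\omega\}$ and $\|g\|_2^2\le\|f\mathbf 1_B\|_2^2\le\operatorname{vol}(B)$. The map $g\mapsto g_v$ multiplies $\hat g(\xi)$ by $\exp(-|\xi|^2\sin^2\varphi/2)$, where $\varphi\in[0,\pi/2]$ is the angle between the lines spanned by $\xi$ and $v$. For random $v$, this angle has density proportional to $\sin^{k-2}\varphi$. By Plancherel's theorem,
\[
\E\bigl[g_v(z+av)^2\bigr]\le\frac{\E_v\|g_v\|_2^2}{\operatorname{vol}(B)}\le\E\bigl[e^{-\omega^2\sin^2\varphi}\bigr]\le C_k'\int_0^\infty e^{-4\omega^2\varphi^2/\pi^2}\varphi^{k-2}\,d\varphi=C_k''\,\omega^{-(k-1)},
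\]
and the same holds at $z+bv$.

The positive part in the lemma is at most the sum of the two boundary contributions, $|g_v(z+av)|$ and $|g_v(z+bv)|$. Squaring and taking expectations completes the proof.
\end{proof}

\section{Discussion}

We separated the two things that a distribution-dependent prior can know. For linear classifiers in high dimension, almost all of the benefit comes from the marginal. This is consistent with the form of localized priors such as $P(h)\propto e^{-\lambda\Loss_D(h)}$ \cite{Cat,LLS}, which measure the distance to the target in the metric induced by the marginal. Theorem~\ref{thm:gauss} shows that for $d\ge3$ no distribution around the target can replace them if it is chosen without reference to the marginal, even when the data are Gaussian.

Our lower bounds concern target rules, and do not strengthen the theorem of \cite{LM} for unrestricted rules. In Theorem~\ref{thm:gauss} the sample size is fixed while $\kappa$ grows, and the matching upper bounds use improper hypotheses. We have not determined the lower-order terms. In the plane, for instance, our upper bound for target rules is $O(\log\log\kappa)$, and we do not prove a matching lower bound.

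\paragraph{Characterizing Target Rules.}
It remains open to find a combinatorial description of the classes with finite $\Kt$. By Corollary~\ref{cor:sep}, any such description must use a parameter that can be finite on two classes and infinite on their union. The VC and Littlestone dimensions do not behave in this way.

\end{document}
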